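# A Short Route to the Efficient Computation of Descriptive Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern is descriptive of a finite set $S$ of words if its language is inclusion-minimal among the pattern languages containing $S$. Fernau, Manea, Mercaş and Schmid give the bound $\mathcal O(n^{2k}m^2/((k-1)!)^2)$ for computing descriptive patterns with at most $k$ repeated variables, or with scope coincidence degree at most $k$. Here $n$ is the total length of $S$ and $m$ is the length of a shortest word in it. We prove both bounds by one elementary argument, which also covers a larger class. We further give a short proof of their meta-theorem on polynomial time computability in its later, corrected form, and show that its original form is false unless $\mathcal P=\mathcal{NP}$.

## 1 Introduction

Angluin's patterns [1] record a structure shared by several words. For instance, $\mathtt{abca}$ and $\mathtt{bbacbb}$ both arise from $x_1x_2\mathtt cx_4$ by substituting nonempty words for the variables. They also arise from $x_1x_2\mathtt cx_1$, which generates fewer words and is thus a better description. A pattern that cannot be improved in this way is called *descriptive*. Shinohara [9] showed how to find one from left to right by quadratically many membership tests.

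The report [3] of Fernau, Manea, Mercaş and Schmid builds two main results on this algorithm.

The first is a meta-theorem [3, Theorem 5]. It states that descriptive patterns from a *rich* class $\Pi$ are computable in polynomial time exactly if the question $\alpha\in\Pi$ and the membership problem for $\Pi$ are decidable in polynomial time. We do not prove it in this form, because it is false under its own hypothesis $\mathcal P\ne\mathcal{NP}$ (Proposition 1). The same authors later restricted it to *Shinohara-classes* [4], and we prove that version (Theorem 1).

The second is the running time $\mathcal O(n^{2k}m^2/((k-1)!)^2)$ for patterns with at most $k$ repeated variables and for patterns with scope coincidence degree at most $k$ [3, Theorems 9 and 14]. We prove it in full (Theorem 2), and this is where our main simplification lies.

In [3], the two classes need unrelated algorithms. The first rests on a quadratic time matcher for one repeated variable, built from clusters in a suffix array and from longest common prefix and suffix queries. The second uses a dynamic program over trees of index lists. As a black box, that program loses a factor $m$, so it must be interleaved with Shinohara's algorithm. The report carries this out for $k=1$ and only indicates the general case. The matching algorithms are developed further in [5] and surveyed in [6]. We know of no simpler derivation of the two bounds.

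We use one dynamic program for both classes, and it needs only tries and radix sort. Shinohara's algorithm is left as it is, except that no table is computed twice. The bound then follows from one observation: as the pattern grows, the set of variables whose scopes contain a given position only grows, so it changes at most $k$ times.

Several ingredients are known, and we reprove what we need. Lemma 1 is a form of a lemma of Angluin [1], and Lemma 3 merges the reductions of [3, Lemmas 2 and 3]. Matching non-repeated variables as early as possible is standard [3, 9]. So is storing only the variables currently in scope [3, 7, 8]. The grouping step in Lemma 5 is a variant of the semijoin used by Yannakakis [10].

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet of *terminals* and let $X=\{x_1,x_2,\dots\}$ be a set of *variables*. A *pattern* is a nonempty string $\alpha$ over $\Sigma\cup X$, and $\mathrm{var}(\alpha)$ is its set of variables. A *substitution* is a morphism $h$ that fixes the terminals and maps the variables into $\Sigma^+$. The language $L(\alpha)$ consists of all words $h(\alpha)$, and we put $L(\varepsilon)=\{\varepsilon\}$. The *membership problem* for a class $\Pi$ of patterns asks whether $v\in L(\alpha)$, given a word $v$ and $\alpha\in\Pi$. As in [3], the alphabet is part of the input.

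We identify patterns that differ by a renaming of variables, and we always write $x_j$ for the variable whose first occurrence is at position $j$. Symbols are ordered by listing first the terminals, in any order, and then $x_1<x_2<\cdots$.

A variable is *repeated* if it occurs at least twice. The *scope* of a variable is the interval of positions from its first to its last occurrence. For $k\ge1$, we consider three restrictions.

- $\mathrm{PAT}^{\mathrm r}_{\mathrm{var}\le k}$ consists of the patterns with at most $k$ repeated variables.
- $\mathrm{PAT}_{\mathrm{scd}\le k}$ consists of the patterns of *scope coincidence degree* at most $k$ [7]: each position lies in at most $k$ scopes.
- A pattern has *width* at most $k$ if each position lies in the scopes of at most $k$ repeated variables.

Each of the first two restrictions implies the third.

A class $\Pi$ is *rich* if it contains $x_1\cdots x_j$ for all $j\ge1$. A rich class is a *Shinohara-class* [4] if, for every $\alpha\in\Pi$ and $i\le|\alpha|$, it also contains $\alpha[1..i]\,x_{i+1}\cdots x_{|\alpha|}$. This operation creates no repeated variable, enlarges no scope, and leaves each position after $i$ in just one scope. Hence all three classes above are Shinohara-classes. Each can be recognised in time $\mathcal O(|\alpha|^2)$ directly from its definition.

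### 2.1 Preliminary Results

Throughout, $|\Sigma|\ge2$, even if the given words use only one letter. The report needs the same assumption for its Lemma 1.

**Lemma 1.** *If $|\alpha|=|\beta|$ and $L(\beta)\subseteq L(\alpha)$, then $\beta[i]\le\alpha[i]$ for all $i$. In particular, patterns with the same language are equal.*

*Proof.* Let $g$ be any substitution that maps variables to single letters. Then $g(\beta)=h(\alpha)$ for some $h$, and comparing lengths gives $g(\beta[i])=h(\alpha[i])$ for all $i$. Since $|\Sigma|\ge2$, two symbols that have the same image under every such $g$ are equal. So if $\alpha[i]$ is a terminal, then $\beta[i]=\alpha[i]$. If $\alpha[i]=x_j$, then $\alpha[j]=x_j$, and so $\beta[i]=\beta[j]\le x_j$. The last claim follows because $|\alpha|$ is the length of a shortest word of $L(\alpha)$. □

### 2.2 Descriptive Patterns

A *sample* is a finite nonempty set $S\subseteq\Sigma^+$. A pattern $\alpha\in\Pi$ with $S\subseteq L(\alpha)$ is *$\Pi$-descriptive* of $S$ if no $\beta\in\Pi$ satisfies $S\subseteq L(\beta)\subsetneq L(\alpha)$. We write $n$ for the total length of $S$, $w$ for a shortest word of $S$, and $m$ for $|w|$.

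## 3 The Complexity of Finding Descriptive Patterns

We use Shinohara's algorithm in the following form.

> **Algorithm 1.** Start with $\beta=\varepsilon$. In round $i=1,\dots,m$, go through the symbols $s\in\{w[i]\}\cup\mathrm{var}(\beta)\cup\{x_i\}$ in increasing order. For each of them, *test* the pattern
> $$\pi=\beta\,s\,x_{i+1}\cdots x_m$$
> by checking whether $\pi\in\Pi$ and, if so, whether $S\subseteq L(\pi)$. Append to $\beta$ the first $s$ that passes, and end the round. Finally, return $\beta$.

The algorithm makes at most $m(m+1)$ tests.

**Lemma 2.** *If $\Pi$ is a Shinohara-class, then Algorithm 1 returns a pattern that is $\Pi$-descriptive of $S$.*

*Proof.* The finite set $C=\{\pi\in\Pi : |\pi|=m,\ S\subseteq L(\pi)\}$ contains $x_1\cdots x_m$. Let $\alpha$ be its lexicographically least element. If $\pi\in\Pi$ and $S\subseteq L(\pi)\subseteq L(\alpha)$, then the two inclusions force $|\pi|=m$. Thus $\pi\in C$, and Lemma 1 gives $\pi=\alpha$. So $\alpha$ is $\Pi$-descriptive.

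Suppose that round $i$ starts with $\beta=\alpha[1..i-1]$. The symbol $\alpha[i]$ is on the list of that round, since a terminal at this position must be $w[i]$. It passes, since $\alpha[1..i]x_{i+1}\cdots x_m$ lies in $\Pi$ and its language contains $L(\alpha)$. No smaller symbol passes, by the choice of $\alpha$. By induction, the output is $\alpha$. □

Conversely, one descriptive pattern answers both questions of a test.

**Lemma 3.** *Let $\alpha$ be a pattern and $v$ a nonempty word. Let $\bar\alpha$ arise from $\alpha$ by replacing its variables with distinct new letters that occur in neither $\alpha$ nor $v$. If $\gamma$ is $\Pi$-descriptive of $\{\bar\alpha,v\}$, then*
$$\gamma=\alpha\iff\alpha\in\Pi\text{ and }v\in L(\alpha).$$

*Proof.* The direction from left to right holds by definition. Assume the right-hand side. Since $\gamma$ generates $v$, it contains no new letter. Write $\bar\alpha=g(\gamma)$. Every word of $L(\alpha)$ arises from $\bar\alpha$ by replacing the new letters with nonempty words. Making this replacement in the images of the variables under $g$ shows that the word lies in $L(\gamma)$. Hence $\{\bar\alpha,v\}\subseteq L(\alpha)\subseteq L(\gamma)$. Descriptiveness gives $L(\alpha)=L(\gamma)$, so $\alpha=\gamma$ by Lemma 1. □

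**Theorem 1.** *Let $\Pi$ be a Shinohara-class. Then $\Pi$-descriptive patterns are computable in polynomial time if and only if the question $\alpha\in\Pi$ and the membership problem for $\Pi$ are decidable in polynomial time. The "only if" direction holds for every rich class.*

*Proof.* Lemma 2 gives the "if" direction. For the converse, Lemma 3 solves the membership problem, and it decides $\alpha\in\Pi$ if we take for $v$ a shortest word of $L(\alpha)$. □

In [3], the "if" direction is claimed for all rich classes. The proof of [3, Lemma 4] uses that a certain refined pattern lies in $\Pi$, which richness does not ensure. No other algorithm can close this gap unless $\mathcal P=\mathcal{NP}$.

**Proposition 1.** *There is a rich class $\Pi$ for which $\alpha\in\Pi$ and the membership problem are decidable in polynomial time, but computing $\Pi$-descriptive patterns is $\mathcal{NP}$-hard.*

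*Proof.* Let $\langle F\rangle\in\{\mathtt a,\mathtt b\}^+$ be a standard prefix-free encoding of a Boolean formula $F(z_1,\dots,z_d)$. For each $F$ and each satisfying assignment, put the pattern $\langle F\rangle s_1\cdots s_d$ into $\Pi$, where $s_i$ is $\mathtt a$ if $z_i$ is true and a new variable otherwise. Add all patterns $x_1\cdots x_j$. Recognising $\Pi$ amounts to evaluating a formula. No variable is repeated, so the membership problem is solvable in polynomial time (see Lemma 4 below).

The members of $\Pi$ that generate $w=\langle F\rangle\mathtt a^d$ are the patterns $x_1\cdots x_j$ with $j\le|w|$ and the patterns of the satisfying assignments of $F$. Each of the latter has a strictly smaller language than each of the former. So a $\Pi$-descriptive pattern of $\{w\}$ begins with a terminal exactly if $F$ is satisfiable. □

## 4 An Algorithm for Patterns of Bounded Width

We now show that the tests of Algorithm 1 are cheap in total if all patterns in $\Pi$ have width at most $k$.

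**Assumptions and tools.** We work on a unit-cost RAM and assume $k\le m$ for now. Fix $v\in S$, let $\ell=|v|$, and put
$$N=(\ell^k/k!)^2 .$$
Since $\ell^j/j!$ is nondecreasing for $j\le\ell$, we have $\binom{\ell}{j}^2\le N$ for $1\le j\le k$. In particular, $m^2\le\ell^2\le N$. We write $v(p,q]$ for $v[p+1..q]$. This notation presupposes $0\le p\le q\le\ell$.

We insert the suffixes of $v$ into a trie and record the node of each $v(p,q]$. This takes $\mathcal O(\ell^2)$ time even with unsorted lists of children, because the trie has at most $\ell$ leaves. From now on, a nonempty factor is represented by the number of its node, which is at most $\ell^2$.

The first lemma deals with the parts of a pattern that lie between repeated variables.

**Lemma 4.** *Let $\gamma\in(\Sigma\cup X)^*$ have length at most $\ell$ and no repeated variable. After $\mathcal O(\ell^2)$ preprocessing, the following takes $\mathcal O(|P|+|Q|)$ time for any lists $P,Q$ of numbers in $\{0,\dots,\ell\}$: find all $q\in Q$ such that $v(p,q]\in L(\gamma)$ for some $p\in P$.*

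*Proof.* Write $\gamma=\delta u$, where $u$ is the longest suffix consisting of terminals. We need those $q$ at which an occurrence of $u$ ends, which we tabulate naively, and for which
$$v(p,q-|u|]\in L(\delta)\quad\text{for some }p\in P.\tag{1}$$
If $\delta=\varepsilon$, then (1) says $q-|u|\in P$. We check this by marking $P$ in an array, and afterwards remove the marks.

Otherwise, let $e_\delta(p)$ be the least $p'$ with $v(p,p']\in L(\delta)$, where $\min\emptyset=\infty$. The last symbol of $\delta$ is a variable that occurs only once, so it can absorb any further letters. Thus (1) says $q-|u|\ge\min_{p\in P}e_\delta(p)$. We tabulate $e_\delta$ from right to left, in time $\mathcal O(\ell)$ per symbol of $\delta$, by
$$e_\varepsilon(p)=p,\qquad e_{x\eta}(p)=\min_{p<p'\le\ell}e_\eta(p'),\qquad e_{a\eta}(p)=\begin{cases}e_\eta(p+1)&\text{if }p<\ell\text{ and }v[p+1]=a,\\ \infty&\text{otherwise,}\end{cases}$$
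where $x\in X$ and $a\in\Sigma$. □

**The tables.** Let $\pi$ have length $m$ and width at most $k$. Write
$$\pi=\gamma_1y_1\,\gamma_2y_2\cdots\gamma_ry_r\,\gamma_{r+1},$$
where $y_1,\dots,y_r$ are all the occurrences of repeated variables. Let $\pi_t=\gamma_1y_1\cdots\gamma_ty_t$, and let $Y_t$ be the set of variables whose scope in $\pi$ contains position $|\pi_t|$. These variables are all repeated, so $|Y_t|\le k$. Define
$$T_t=\bigl\{\,(h|_{Y_t},\,q) : h\text{ is a substitution with }h(\pi_t)=v(0,q]\,\bigr\}.$$
In particular, $Y_0=\emptyset$ and $T_0=\{(\emptyset,0)\}$. Each table will be stored as a list of at most $N$ entries, possibly with repetitions.

**Lemma 5.** *In time $\mathcal O(kN)$, we can compute $T_t$ from $T_{t-1}$, and we can decide $v\in L(\pi)$ from $T_r$.*

*Proof.* Let $j=|Y_t|$, and order the variables of $Y_t$ by their last occurrences in $\pi_t$, so that $y_t$ comes last. Each sequence
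$$0\le p_1<q_1\le p_2<q_2\le\dots\le p_j<q_j\le\ell$$
defines a *candidate* $(\sigma,q_j)$, where $\sigma$ maps the $i$th variable to $v(p_i,q_i]$. Every element of $T_t$ is a candidate: take the intervals to which these last occurrences are mapped. By running through the $\binom{\ell}{j}^2\le N$ choices of the sets $\{p_i\}$ and $\{q_i\}$, we list all candidates in time $\mathcal O(kN)$.

We claim that a candidate lies in $T_t$ exactly if some $(\tau,p)\in T_{t-1}$ satisfies
$$\tau=\sigma\text{ on }Y_{t-1}\cap Y_t\qquad\text{and}\qquad v(p,p_j]\in L(\gamma_t).\tag{2}$$
If $h$ witnesses $(\sigma,q_j)\in T_t$, take $\tau=h|_{Y_{t-1}}$ and $p=|h(\pi_{t-1})|$. Conversely, assume (2). Take a witness for $(\tau,p)$ on $\mathrm{var}(\pi_{t-1})$, a witness for $v(p,p_j]\in L(\gamma_t)$ on $\mathrm{var}(\gamma_t)$, and $\sigma$ on $Y_t$. These three maps are compatible. Indeed, the variables of $\gamma_t$ occur nowhere else, and a variable of $Y_t$ that occurs in $\pi_{t-1}$ lies in $Y_{t-1}$, as scopes are intervals. Together they map $\pi_t$ to $v(0,p]\,v(p,p_j]\,v(p_j,q_j]$, which proves the claim.

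Now radix sort the candidates together with the entries of $T_{t-1}$ by their values on $Y_{t-1}\cap Y_t$. This takes time $\mathcal O(kN)$. Within a group of equal values, only the second condition of (2) remains. We check it by Lemma 4, with $P$ listing the group's numbers $p$ and $Q$ its numbers $p_j$. The preprocessing is done once, so all groups together cost $\mathcal O(N)$.

Finally, $v\in L(\pi)$ exactly if $v(p,\ell]\in L(\gamma_{r+1})$ for some $(\tau,p)\in T_r$. This is one more application of Lemma 4. □

**Counting the tables.** By its definition, $T_t$ depends only on $v$ and the pair $(\pi_t,Y_t)$. For $1\le t\le r$, we call this pair a *key* of $\pi$. The prefix alone does not determine the table. For example, appending $x_1$ to $x_1x_2x_2$ brings $x_1$ into scope at positions 2 and 3. Nevertheless, few keys occur.

**Lemma 6.** *The patterns of $\Pi$ tested in a run of Algorithm 1 have $\mathcal O(km^2)$ distinct keys altogether.*

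*Proof.* Let $\alpha$ be the output. Consider a tested pattern $\pi=\alpha[1..i-1]\,s\,x_{i+1}\cdots x_m$ in $\Pi$ and one of its keys $(\pi[1..c],Y)$. Since $\pi[c]$ is a repeated variable, $c\le i$. Each test has at most one key with $c=i$, which accounts for $\mathcal O(m^2)$ keys.

If $c<i$, then $\pi[1..c]=\alpha[1..c]$. Let $A_{c,i}$ be the set of variables whose scope in $\alpha[1..i-1]$ contains $c$. Then $Y$ is $A_{c,i}$ or $A_{c,i}\cup\{s\}$, and so $|A_{c,i}|\le k$. For fixed $c$, the chain $A_{c,c+1}\subseteq A_{c,c+2}\subseteq\cdots$ has at most $k+1$ distinct members of size at most $k$. There are $m$ choices for $c$ and at most $m$ for an added variable. This gives at most $m(k+1)(m+1)$ further keys. □

**Theorem 2.** *Let $k\ge1$, and let $\Pi$ be $\mathrm{PAT}^{\mathrm r}_{\mathrm{var}\le k}$, $\mathrm{PAT}_{\mathrm{scd}\le k}$, or the class of all patterns of width at most $k$. A pattern that is $\Pi$-descriptive of a given sample can be computed in time*
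$$\mathcal O\!\left(\frac{n^{2k}m^2}{((k-1)!)^2}\right).$$
*For $n\ge k$, the implied constant is independent of $k$.*

*Proof.* Let first $k\le m$. We run Algorithm 1, which is correct by Lemma 2, and decide each question $v\in L(\pi)$ by Lemma 5. Every table is stored under its key, and is computed only if it is not yet stored. A key is a string of length $\mathcal O(m)$ over $\mathcal O(m)$ symbols. Hence a trie with arrays of children supports a look-up in time $\mathcal O(m)$ and an insertion in time $\mathcal O(m^2)$.

Fix $v\in S$ and recall that $m^2\le N$. Apart from new tables, each of the $\mathcal O(m^2)$ tests costs $\mathcal O(kN)$. This covers checking $\pi\in\Pi$, forming and looking up the keys, and the final decision. By Lemmas 5 and 6, there are $\mathcal O(km^2)$ new tables, each costing $\mathcal O(kN)$. The time spent on $v$ is therefore
$$\mathcal O(k^2m^2N)=\mathcal O\!\left(\frac{|v|^{2k}m^2}{((k-1)!)^2}\right),$$
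and $\sum_{v\in S}|v|^{2k}\le n^{2k}$.

If $m<k\le n$, the same analysis applies with $m$ in place of $k$, because all tested patterns have width at most $m$. The resulting bound is no larger, since $n^j/(j-1)!$ is nondecreasing for $j\le n$. Finally, for fixed $k$, samples with $n<k$ take constant time. □

We have used none of the stand-alone membership bounds of [3], and we do not reprove them or its sharper bounds for regular and non-cross patterns. Since all tables are kept, our only bound on the space is the running time.

## 5 Polynomial Time Inference

The application to learning in [3] now follows by Angluin's argument [2]. A learner reads an enumeration of an unknown language and outputs a hypothesis after each word. It *infers* the language if its hypotheses stabilise on a pattern generating it. It works *in polynomial time* if each hypothesis takes time polynomial in the total length read so far.

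**Corollary 1.** *Let $\Pi$ be a Shinohara-class for which $\alpha\in\Pi$ and the membership problem are decidable in polynomial time. Then the languages of patterns in $\Pi$ can be inferred from positive data in polynomial time.*

*Proof.* Keep the current hypothesis as long as it generates all words read. Otherwise, replace it by a $\Pi$-descriptive pattern of these words, using Theorem 1. Only finitely many patterns generate the first word, and a discarded hypothesis never returns. So the hypotheses stabilise on some $\alpha$ whose language contains the target $L(\beta)$, where $\beta\in\Pi$. Since $\alpha$ is $\Pi$-descriptive of a subset of $L(\beta)$, the two languages are equal. □
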